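# Feedback bandwidth selection for recursive Gumbel kernel density estimators: limit laws up to the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slaoui proved that the recursive Gumbel kernel density estimator is asymptotically normal, at the rate $n^{1/3}$ for his optimal bandwidth. We keep the recursion, the kernel and the stepsize $1/n$. A randomized feedback rule gives each observation, on arrival, one of two prescribed bandwidths, the smaller of order $\lambda_n\in[n^{-1/2},(\log n)^{-6}]$. For a Lipschitz density, and a reference estimator satisfying explicit regularity conditions, the recursion follows the reference almost surely to within $O((\log n)^5/(n\lambda_n))$ on every set where the density is bounded away from zero. With a reference suited to the model, this gives central limit theorems at every point where the density is positive. The rate is $n^{s/(2s+1)}$ for any Hölder smoothness $s\ge1$, $\sqrt{n/\log n}$ when the characteristic function decays exponentially, and $\sqrt n$ in smooth parametric families. In the Gumbel family the Cramér–Rao variance is attained. For smooth compactly supported densities, a lower bound shows that the trade-off between local and global approximation errors is optimal up to logarithms.

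## 1 Introduction

The Gumbel law is a basic model for maxima, and its density $K(z)=\exp(-z-e^{-z})$ can also serve as a smoothing kernel. Slaoui [13] inserted it in the stochastic approximation scheme of [9], which extends the recursive estimator of [15]. For deterministic, regularly varying bandwidths $h_n$ and a density $f$ with bounded derivative, Theorem 1 of [13] gives pointwise asymptotic normality. Since $K$ is not centred, the bias has order $h_n$. The optimal tuning in [13] has stepsize $1/n$ and $h_n\asymp n^{-1/3}$, and its error has order $n^{-1/3}$ however smooth $f$ is.

Faster rates are classical if the estimator is changed. A centred kernel gives $n^{-2/5}$ [9]. Signed kernels give bias of any order, and so does moving the data points [6].

The work closest to ours keeps a nonnegative kernel at each observation and varies only its bandwidth. Abramson [1] and McKay [8] reduced the bias in this way to order four, and Jones, McKay and Hu [7] to order six. For data-driven versions, Giné and Sang [5] proved the uniform rates $(\log n/n)^{4/9}$ and $(\log n/n)^{6/13}$ on bounded sets where $f$ is bounded away from zero. Nakarmi and Sang [10] proved a central limit theorem with normalization $n^{4/9}$. These estimators use symmetric kernels, and all their bandwidths are recomputed when an observation is added.

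We show that bandwidths which are chosen once and never revised can make the Gumbel recursion reproduce a regular reference estimator. On sets $\{f\ge\varepsilon\}$ the error can be $o(n^{-1/2})$, and for analytic parametric references it can be as small as $(\log n)^{11}/n$. The rate $n^{1/3}$ in the limit theorem of [13] can thus be raised as far as $\sqrt n$, according to the model. The estimator remains an equally weighted mixture of Gumbel kernels placed at the data. We also determine, up to logarithms, what such local accuracy must cost on the rest of the line.

The rule borrows two ideas. Correcting the signs of Haar coefficients comes from the online thinning strategy of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [3], who discard points from a known uniform law. Here the law is unknown and no point is discarded. Division by a clipped pilot estimate is a first-order analogue of the rules in [1, 8].

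Section 2 defines the rule and Section 3 states the results. Section 4 treats the models considered in [13], and Section 5 concludes. The proofs are in Appendix A.

## 2 Recursive Gumbel kernel estimators

Let $X_1,X_2,\dots$ be independent, with law $P$ and density $f$ on $\mathbb R$. For a kernel $H$, write $H_h=h^{-1}H(\cdot/h)$ and $\widehat H(t)=\int e^{itx}H(x)\,dx$. Put $\kappa(z)=K(-z)$, so that $\widehat\kappa(t)=\Gamma(1+it)$. The recursion of [13] with stepsize $1/n$ is

$$f_n(x)=\Big(1-\frac1n\Big)f_{n-1}(x)+\frac1{nh_n}K\Big(\frac{X_n-x}{h_n}\Big)=\frac1n\sum_{k=1}^n\kappa_{h_k}(x-X_k).\tag{1}$$

A *reference* is a sequence of bounded integrable functions $g_n$, where $g_n$ depends measurably on $X_1,\dots,X_n$. Its increments are $U_n=ng_n-(n-1)g_{n-1}$.

Fix a superkernel $L$ (see [2]) such that $\widehat L$ is real, even and $C^\infty$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Let $Q$ be the deconvoluting kernel [14] given by $\widehat Q=\widehat L/\widehat\kappa$. Both are real Schwartz functions with integral one. We have $\kappa*Q=L$, and all moments of $L$ of positive order vanish.

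Fix a positive sequence $(\lambda_n)$ and set $h_1=1$. The rule operates on the blocks $N<n\le2N$, where $N$ always denotes a power of two. On such a block put

$$J=2+\log_2N,\qquad \lambda=\lambda_N,\qquad \Lambda=J^3\lambda .$$

The two available bandwidths are $\lambda$ and $\Lambda$. With $\alpha=J^{-3}$, define $\rho$, $\eta$ and $A$ by

$$\widehat\rho(t)=\frac{\Gamma(1+it)}{\Gamma(1+i\alpha t)},\qquad \widehat\eta(t)=\frac{it\,\widehat\rho(t)}{1-\widehat\rho(t)},\qquad A=1+\|\eta\|_1.\tag{2}$$

By Lemma 1 below, $\rho$ is a probability density and $A$ is bounded uniformly in $N$. Note that $\kappa_\Lambda=\kappa_\lambda*\rho_\Lambda$. Let $\mu_k$ be the unit mass at $X_k$ if $h_k=\lambda$, and the law with density $\rho_\Lambda(\cdot-X_k)$ if $h_k=\Lambda$. In both cases $\kappa_{h_k}(\cdot-X_k)=\kappa_\lambda*\mu_k$.

For a bounded interval $I$, let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Dyadic intervals are closed on the left and open on the right. Let $\ell_0$ be the largest number $2^{-j}\le J^{-2}$, and let $\gamma_0$ be Euler's constant. We use indices $\nu$ of two kinds.

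- A *Haar index* is a dyadic interval $I$ with $1/N\le|I|\le\ell_0$. We set $e_\nu=\psi_\nu=\psi_I$, $\ell_\nu=|I|$, $x_\nu=\inf I$ and $c_\nu=0$.
- A *grid index* is a point $y\in\ell_0\mathbb Z$. We set $e_\nu=\mathbb 1_{(-\infty,y)}$, $\psi_\nu=\psi_{[y-\ell_0,y+\ell_0)}$, $\ell_\nu=\ell_0$, $x_\nu=y$ and $c_\nu=\gamma_0(\Lambda-\lambda)/(2J)$.

These systems are biorthogonal:

$$\int e_\nu\psi_{\nu'}=\ell_\nu\mathbb 1_{\{\nu=\nu'\}}.\tag{3}$$

Put

$$\Psi_\nu(x)=\int_{-\infty}^x\psi_\nu,\qquad \tau_\nu=\min(\ell_\nu,\Lambda),\qquad w_\nu=\psi_\nu-\Lambda^{-1}\eta_\Lambda*\Psi_\nu .$$

The discrepancy accumulated in the block, and its coordinates, are

$$S_n=\sum_{N<k\le n}\big(\mu_k-(Q_\lambda*U_k)\,dx\big),\qquad z_n(\nu)=\int e_\nu\,dS_n-(n-N)c_\nu .$$

Let $\omega_1,\omega_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data. With $\sigma_n(\nu)=\operatorname{sgn}z_{n-1}(\nu)$, the rule is

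$$q_n=\frac12+\frac1{2AJ}\sum_\nu\sigma_n(\nu)\frac{\tau_\nu}{\ell_\nu}w_\nu,\qquad
h_n=\begin{cases}\Lambda&\text{if }\omega_n\le \dfrac{q_n(X_n)}{\max\{1,Jg_N(X_n)\}},\\[2mm] \lambda&\text{otherwise.}\end{cases}\tag{4}$$

The Haar indices have at most $J-2$ different lengths. Hence $\sum_\nu(\tau_\nu/\ell_\nu)|\psi_\nu|\le J$ and $\sum_\nu(\tau_\nu/\ell_\nu)\Psi_\nu\le J\Lambda$. It follows that $\sum_\nu(\tau_\nu/\ell_\nu)|w_\nu|\le AJ$, so $0\le q_n\le1$.

## 3 Assumptions and main results

Fix a constant $M$ and a decomposition $U_k-f=V_k+B_k$ into integrable functions. One may think of $V_k$ as noise and of $B_k$ as bias. The rule uses neither $M$ nor this decomposition.

**Definition 1.** Let $\Omega_N$ be the event that the following hold for all $N\le k\le m\le2N$ and all intervals $I$, bounded or not:

*i)* $\|g_k-f\|_\infty\le MJ^{-3}$ and $\|L_\lambda*g_k-g_k\|_\infty\le M/(N\lambda)$;

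*ii)* $\big|\sum_{k<j\le m}\int_IV_j\big|\le M\big(\sqrt{(m-k)J\min\{1,P(I)+|I|^2\}}+J^3\big)$;

*iii)* $\big|\int_IB_j\big|\le M\min\{\lambda,|I|J^{-3}\}$ for $N<j\le2N$.

We use the following assumptions.

**(A1)** For large $n$, $\lambda_n$ is nonincreasing, $\sqrt n\lambda_n$ is nondecreasing, and $n^{-1/2}\le\lambda_n\le(\log n)^{-6}$.

**(A2)** $f$ is Lipschitz with constant $M$.

**(A3)** Almost surely, $\Omega_N$ occurs for all large $N$.

Assumption (A2) is weaker than its counterpart in [13], and it implies $f\le\sqrt M$. Assumption (A3) will be verified for each reference that we use. We measure bias by

$$\|B\|_*=\sum_{j\ge0}2^j\sup_{|I|=2^{-j}}\Big|\int\psi_IB\Big|,$$

where the supremum is over all intervals of the given length. The first result concerns a single block.

**Proposition 1.** Let (A1)–(A2) hold, let the bandwidths be given by (4), and put $\Delta_{N,m}=m(f_m-g_m)-N(f_N-g_N)$. There is a constant $C$ such that, for every large $N$, the following bounds hold on $\Omega_N$, outside an event of probability at most $N^{-4}$, for all $N<m\le2N$:

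$$\sup_{\{f\ge2/J\}}|\Delta_{N,m}|\le \frac{CJ^4}{\lambda},\qquad \|\Delta_{N,m}\|_\infty\le CJ^4N\lambda+C\sum_{N<j\le m}\|B_j\|_*.$$

**Theorem 1 (Strong approximation).** Let (A1)–(A3) hold and let the bandwidths be given by (4). Almost surely, for every $\varepsilon>0$,

$$\sup_{\{f\ge\varepsilon\}}|f_n-g_n|=O\Big(\frac{(\log n)^5}{n\lambda_n}\Big),\tag{5}$$

$$\|f_n-g_n\|_\infty=O\Big(\lambda_n(\log n)^4+\frac1n\sum_{k\le n}\|B_k\|_*\Big).\tag{6}$$

For $\lambda_n=n^{-1/2}(\log n)^6$, the error in (5) is $o(n^{-1/2})$. Every weak or almost sure limit theorem for the reference on $\{f\ge\varepsilon\}$, with normalization $O(\sqrt n)$, then passes to $f_n$.

For $s\ge1$, call $f$ *$s$-smooth* if its derivative of order $\lceil s\rceil-1$ is Hölder on $\mathbb R$ with exponent $s-\lceil s\rceil+1$. In the nonparametric cases we take the recursive reference

$$g_n=\frac1n\sum_{k\le n}L_{b_k}(\cdot-X_k).\tag{7}$$

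**Theorem 2 (Weak pointwise convergence rate).** Let (A2) hold, use (4) with $\lambda_n=n^{-1/2}(\log n)^6$ for large $n$, and let $f(x)>0$.

1. Suppose that $f$ is $s$-smooth, $s\ge1$. Use (7) with $b_n=b_0n^{-a}$, where $b_0>0$ and $1/(2s+1)\le a<1/2$. Then
$$\sqrt{nb_n}\,\big(f_n(x)-f(x)\big)-m_n(x)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{f(x)}{1+a}\int L^2\Big)$$
for a bounded nonrandom sequence $m_n(x)$. This sequence tends to zero if $a>1/(2s+1)$, or if $s$ is an integer and $f^{(s)}(x)$ exists.

2. Suppose that $|\widehat f(t)|=O(e^{-r|t|})$ for some $r>0$. Use (7) with $b_n=r/(2\log(n+1))$. Then
$$\sqrt{nb_n}\,\big(f_n(x)-f(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,f(x)\int L^2\Big).$$

3. Suppose that $f=p_{\theta_0}$, where $\theta\mapsto p_\theta$ is a $C^2$ map from an open set $\Theta\subset\mathbb R^d$ into $L^1\cap C_b$, and that $\|\partial_x^2p_\theta\|_\infty$ is bounded near $\theta_0$. Let $\theta_n\in\Theta$ be estimators satisfying
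$$\theta_n-\theta_0=\frac1n\sum_{k\le n}\zeta(X_k)+O\Big(\frac{\log n}n\Big)\quad\text{a.s.},\tag{8}$$
where $\mathbb E\zeta(X_1)=0$ and $\mathbb E\exp(c|\zeta(X_1)|^{1/2})<\infty$ for some $c>0$. Use $g_n=p_{\theta_n}$, and let $\dot p$ be the gradient of $p_\theta$ in $\theta$ at $\theta_0$. Then
$$\sqrt n\,\big(f_n(x)-f(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\dot p(x)^{\top}\operatorname{Cov}(\zeta(X_1))\,\dot p(x)\big).$$

**Remark 1.** Under the hypothesis on $f$ made in [13], Part 1 applies with $s=1$ and $a=1/3$. The limit of $n^{1/3}(f_n(x)-f(x))$ is then centred, and its variance is made arbitrarily small by increasing $b_0$. Any additional Hölder smoothness improves the rate itself.

The criterion of [13] is $MWISE[f_n]=\mathbb E\int(f_n-f)^2f$, whose optimal order there is $n^{-2/3}$. The next result treats this criterion, and the uniform error on the whole line.

**Proposition 2 (MWISE and uniform convergence).** In Part 1 of Theorem 2,

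$$MWISE[f_n]\sim MWISE[g_n]\asymp\frac1{nb_n},\qquad \|f_n-f\|_\infty=O\Big(\sqrt{\frac{\log n}{nb_n}}\Big)\quad\text{a.s.}$$

In particular, $a=1/(2s+1)$ gives $MWISE[f_n]\asymp n^{-2s/(2s+1)}$. In Parts 2 and 3, $\|f_n-f\|_\infty=O(n^{-1/2}(\log n)^{10})$ a.s.

### 3.1 Bandwidth selection

Increasing $\lambda_n$ improves (5) and worsens (6). For compactly supported densities this conflict is inherent in (1), even if the bandwidths may depend on $f$ and on future observations.

**Theorem 3 (Lower bound).** Let $f$ satisfy (A2) and have compact support, and let $0<\varepsilon<\max f$. Let $h_1,h_2,\dots$ in (1) be arbitrary positive random variables, and put

$$G_n=\max_{n\le k\le2n}\mathbb E\|f_k-f\|_\infty,\qquad T_n=\frac1n+\max_{n\le k\le2n}\mathbb E\sup_{\{f\ge\varepsilon\}}|f_k-f|.$$

There is $c=c(f,\varepsilon)>0$ such that $G_nT_n\ge c/n$ for all large $n$.

Conversely, suppose that $f$ is also $C^\infty$, and let $0<\beta\le1/2$. Then (4), with the oracle reference $g_n=f$ and $\lambda_n=n^{-\beta}$, gives $G_n=O(n^{-\beta}(\log n)^4)$ and $T_n=O(n^{\beta-1}(\log n)^5)$.

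## 4 Applications

Models 1–5 of [13] are Gumbel laws and finite mixtures of them. By Stirling's formula, Part 2 of Theorem 2 applies whenever $r$ is less than $\pi/2$ times the smallest scale parameter. Models 6–8 are Fréchet laws. Their densities, extended by zero, have bounded derivatives of all orders, so Part 1 applies for every $s$.

If the reference uses the Gumbel model itself, more is true. Let $p_\theta(x)=e^{-\theta^{(2)}}K\big(e^{-\theta^{(2)}}(x-\theta^{(1)})\big)$, $\theta\in\mathbb R^2$, with score $l_\theta$ and Fisher information $\mathcal I(\theta)$. Let $\widetilde\theta_n$ be the moment estimator, defined arbitrarily for $n=1$. The usual one-step estimator is

$$\theta_n=\widetilde\theta_n+\mathcal I(\widetilde\theta_n)^{-1}\frac1n\sum_{k\le n}l_{\widetilde\theta_n}(X_k).$$

**Corollary 1.** Let $f=p_{\theta_0}$ and use (4) with $g_n=p_{\theta_n}$.

1. If $\lambda_n=n^{-1/2}(\log n)^6$ for large $n$, then for every $x\in\mathbb R$, $\sqrt n(f_n(x)-f(x))$ converges to the centred normal law with the Cramér–Rao variance $\dot p(x)^\top\mathcal I(\theta_0)^{-1}\dot p(x)$.
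2. If $\lambda_n=(\log n)^{-6}$ for large $n$, then $f_n-p_{\theta_n}=O((\log n)^{11}/n)$ almost surely, uniformly on compact sets.

## 5 Conclusion

The rate $n^{1/3}$ is not a limitation of the Gumbel recursion itself. One irrevocable choice between two bandwidths per observation gives, where $f>0$, the limit laws of higher-order kernel estimators and of efficient parametric estimators.

The results are asymptotic, and concern independent univariate data and the stepsize $1/n$. The reference must be chosen according to the assumed model. The rule is randomized and keeps track of a discrepancy on a fine grid, so we claim no saving of memory and no gain in small samples.

## A Proofs

Let $\mathcal F_n=\sigma(X_k,\omega_k:k\le n)$. The letters $c,C$ denote positive nonrandom constants which do not depend on $N$, on the time indices or on $\nu$. We begin with two lemmas. The existence of $\rho$ in the first is the known self-decomposability of the Gumbel law [12].

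**Lemma 1.** For $0<\alpha\le1/2$, (2) defines a probability density $\rho$ and a real integrable function $\eta$. A variable $Z$ with density $\rho$ satisfies $\mathbb EZ=-\gamma_0(1-\alpha)$. Both $\mathbb EZ^2$ and $\|\eta\|_1$ are bounded uniformly in $\alpha$.

*Proof.* Weierstrass's product is $\Gamma(1+it)=e^{-i\gamma_0t}\prod_{k\ge1}e^{it/k}(1+it/k)^{-1}$. Each ratio

$$\frac{1+i\alpha t/k}{1+it/k}=\alpha+\frac{1-\alpha}{1+it/k}$$

is a characteristic function. By Lévy's continuity theorem, so is $\widehat\rho$. Differentiation at zero gives the stated mean and the variance $(1-\alpha^2)\pi^2/6$. Moreover,

$$|\widehat\rho(t)|^2=\frac{\sinh(\pi\alpha t)}{\alpha\sinh(\pi t)}\le\frac1{\cosh(\pi t/2)},$$

so the law has a density.

The function $(1-\widehat\rho(t))/t$ is smooth and has no zero on $\{0\le\alpha\le1/2,\ |t|\le1\}$; at $t=0$ this uses $\mathbb EZ\ne0$. For $|t|\ge1$ we have $|1-\widehat\rho(t)|\ge c$ and $|\widehat\rho\,'(t)|\le C|t||\widehat\rho(t)|$, since the digamma function has bounded derivative on the line $\operatorname{Re}z=1$. Thus $\widehat\eta$ and $\widehat\eta\,'$ are bounded in $L^2$ uniformly in $\alpha$. The Cauchy–Schwarz inequality and Plancherel's identity bound $\|\eta\|_1$. Finally, $\eta$ is real because $\widehat\eta(-t)=\overline{\widehat\eta(t)}$. ∎

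**Lemma 2.** Let $\xi_1,\dots,\xi_{2N}$ be adapted random signed measures with $|\xi_j|(\mathbb R)\le C_0$. Suppose that $\sum_j\mathbb E[\,|\xi_j|\mid\mathcal F_{j-1}]\le C_0N\widetilde P$ for a nonrandom atomless probability $\widetilde P$. Suppose also that $\mathbb E[\xi_j(I)^2\mid\mathcal F_{j-1}]\le v(I)$ for all intervals $I$, where $v$ is nonrandom and monotone under inclusion. Then, with probability at least $1-N^{-4}$, for all $0\le k<m\le2N$ and all intervals $I$,

$$\Big|\sum_{k<j\le m}\big(\xi_j(I)-\mathbb E[\xi_j(I)\mid\mathcal F_{j-1}]\big)\Big|\le C\big(\sqrt{(m-k)Jv(I)}+J\big),$$

where $C$ depends only on $C_0$.

*Proof.* We use Freedman's inequality [4]. If martingale differences are bounded by $b$ and their conditional variances sum to at most $W$, then their sum exceeds $u$ in absolute value with probability at most $2\exp\{-u^2/(2W+2bu)\}$.

Cut $\mathbb R$ into $N$ consecutive cells of $\widetilde P$-mass $1/N$. Apply the inequality to every pair $k<m$ and every union of consecutive cells. Apply it also to the centred version of $\sum_j|\xi_j|(\text{cell})$, whose compensator is at most $C_0$ and whose conditional variances sum to at most $C_0^2$.

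There are at most $5N^4$ applications. For $C$ large, with probability at least $1-N^{-4}$, the assertion therefore holds for all unions of consecutive cells, and $\sum_j|\xi_j|(\text{cell})\le CJ$ for every cell. Any interval consists of such a union, possibly empty, and parts of at most two cells. ∎

### A.1 Proof of Proposition 1

We take $N$ large and work on $\Omega_N$. By (A1),

$$\Lambda\le CJ^{-3}\le\ell_0,\qquad 1/\lambda\le\sqrt N\le N\lambda .$$

Call $\nu$ *interior* if $f\ge1/J$ on $[x_\nu-\ell_0,x_\nu+\ell_0]$. Put

$$\varphi=\frac f{\max(1,Jg_N)},\qquad\overline\varphi=\frac f{\max(1,Jf)}=\min\Big(f,\frac1J\Big),\qquad\varphi_\nu=\overline\varphi(x_\nu),\qquad d_\nu=\frac{\tau_\nu\varphi_\nu}{2AJ}.$$

For interior $\nu$ we have $\varphi_\nu=1/J$, and hence $d_\nu\ge c\tau_\nu J^{-2}$.

**Step 1: the drift.** Let $D_\nu(y)=e_\nu(y)-\mathbb Ee_\nu(y+\Lambda Z)$. For fixed $Z$, the function $y\mapsto|e_\nu(y)-e_\nu(y+\Lambda Z)|$ has integral at most $4\tau_\nu(1+|Z|)$. It vanishes unless $|y-x_\nu|\le\ell_\nu+\Lambda|Z|$. On that range $|\overline\varphi(y)-\varphi_\nu|$ is at most $M(\ell_\nu+\Lambda|Z|)$, and it is at most $M\Lambda|Z|$ if $\nu$ is interior. Since $\tau_\nu(\ell_\nu+\Lambda)\le2\ell_\nu\Lambda$, Lemma 1 gives

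$$\int|D_\nu|\le C\tau_\nu,\qquad\int|D_\nu|\,|\overline\varphi-\varphi_\nu|\le\begin{cases}C\ell_\nu\Lambda&\text{for every }\nu,\\ C\tau_\nu\Lambda&\text{for interior }\nu.\end{cases}\tag{9}$$

We have $\widehat\psi_\nu=-it\widehat\Psi_\nu$, so (2) gives $\widehat w_\nu(t)=\widehat\psi_\nu(t)/(1-\widehat\rho(\Lambda t))$ for $t\ne0$. Thus $w_\nu-\rho_\Lambda*w_\nu=\psi_\nu$ almost everywhere. By Fubini's theorem and (3),

$$\int D_\nu w_{\nu'}=\int e_\nu\psi_{\nu'}=\ell_\nu\mathbb 1_{\{\nu=\nu'\}}.$$

The integral $\int D_\nu$ is $0$ for a Haar index and $\Lambda\mathbb EZ$ for a grid index. In both cases it equals $-2Jc_\nu$. By dominated convergence in (4),

$$\int D_\nu q_j=\frac{\sigma_j(\nu)\tau_\nu}{2AJ}-Jc_\nu .$$

The functions $q_j$ and $g_N$ are $\mathcal F_{j-1}$-measurable. Therefore

$$\begin{aligned}R_j(\nu)&:=\mathbb E\Big[\int e_\nu\,d\mu_j\,\Big|\,\mathcal F_{j-1}\Big]-\int e_\nu f-c_\nu=-\int D_\nu q_j\varphi-c_\nu\\&=-d_\nu\sigma_j(\nu)+(J\varphi_\nu-1)c_\nu-\int D_\nu q_j(\varphi-\varphi_\nu).\end{aligned}\tag{10}$$

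The middle term of the last line vanishes if $\nu$ is a Haar index or is interior.

Condition *i)* gives $|\varphi-\overline\varphi|\le J\|g_N-f\|_\infty\,\overline\varphi\le MJ^{-2}\overline\varphi$. Hence $|\varphi-\varphi_\nu|\le MJ^{-2}\varphi_\nu+2|\overline\varphi-\varphi_\nu|$. For large $N$ we have $CJ^{-2}\tau_\nu\varphi_\nu\le d_\nu/8$, so (9) yields

$$|R_j(\nu)+d_\nu\sigma_j(\nu)|\le\frac{d_\nu}8+\begin{cases}C\ell_\nu\Lambda&\text{for Haar }\nu,\\ C\tau_\nu J^{-3}&\text{for interior }\nu.\end{cases}\tag{11}$$

For every grid index, the first line of (10) and $\varphi\le2/J$ give $|R_j(\nu)|\le C\Lambda/J$.

**Step 2: noise and bias.** Put $B_j^\sharp=Q_\lambda*B_j+Q_\lambda*f-f$, so that $Q_\lambda*U_j=f+Q_\lambda*V_j+B_j^\sharp$. For $N\le k<m\le2N$,

$$z_m(\nu)-z_k(\nu)=\sum_{k<j\le m}\Big(R_j(\nu)-\int e_\nu B_j^\sharp\Big)+Y_{k,m}(\nu),\tag{12}$$

where

$$Y_{k,m}(\nu)=\sum_{k<j\le m}\Big(\int e_\nu\,d\mu_j-\mathbb E\Big[\int e_\nu\,d\mu_j\,\Big|\,\mathcal F_{j-1}\Big]-\int e_\nu\,(Q_\lambda*V_j)\Big).$$

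Whether or not $\Omega_N$ occurs, $\mathbb E[\mu_j\mid\mathcal F_{j-1}]$ has density at most $f+\rho_\Lambda*f$. Apply Lemma 2 to $\xi_j=\mu_j\mathbb 1_{\{j>N\}}$ with $v(I)=\int_I(f+\rho_\Lambda*f)$. Its exceptional event is the one in the proposition, and we exclude it from now on.

For the $V_j$, use $\int_IQ_\lambda*V_j=\int Q(u)\big(\int_{I-\lambda u}V_j\big)du$, condition *ii)*, and $P(I-\lambda u)\le P(I)+M\lambda|u||I|$ for bounded $I$. Together these bounds give

$$|Y_{k,m}(\nu)|\le C\big(\sqrt{(m-k)Jv_\nu}+J^3\big),\qquad v_\nu=\begin{cases}\ell_\nu(f(x_\nu)+\ell_\nu+\Lambda)&\text{for Haar }\nu,\\1&\text{for grid }\nu.\end{cases}\tag{13}$$

Since $f$ is bounded and Lipschitz, $|\int_I(Q_\lambda*f-f)|\le C\lambda\min(1,|I|)$. With *iii)*, this gives, for every $\nu$,

$$\Big|\int e_\nu B_j^\sharp\Big|\le C\tau_\nu J^{-3}.\tag{14}$$

**Step 3: the coordinates.** Suppose that $z_m(\nu)>0$; the negative case is symmetric. Let $k$ be the last time in $[N,m)$ with $z_k(\nu)\le0$, which exists because $z_N(\nu)=0$. Then

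$$z_m(\nu)\le z_m(\nu)-z_k(\nu),\qquad \sum_{k<j\le m}\sigma_j(\nu)\ge m-k-2 .$$

If $\nu$ is interior, the terms $C\tau_\nu J^{-3}$ in (11) and (14) total at most $d_\nu/8$ for large $N$. By (12) and (13),

$$z_m(\nu)\le2d_\nu-\tfrac34d_\nu(m-k)+C\sqrt{(m-k)Jv_\nu}+CJ^3\le C\big(Jv_\nu/d_\nu+J^3\big).$$

Now $d_\nu\ge c\tau_\nu J^{-2}$, and $v_\nu\le C\ell_\nu$ for Haar indices. Therefore

$$|z_m(\nu)|\le\begin{cases}C(J^3+\ell_\nu/\lambda)&\text{for interior Haar }\nu,\\ C/\lambda&\text{for interior grid }\nu.\end{cases}\tag{15}$$

Next let $\nu$ be any Haar index. Since $f(x_\nu)\le CJ\varphi_\nu$, we have $J\ell_\nu f(x_\nu)\le Cd_\nu J^3\ell_\nu/\tau_\nu$. By (13) and the arithmetic–geometric mean inequality,

$$|Y_{k,m}(\nu)|\le\tfrac12d_\nu(m-k)+C\big(J^3\ell_\nu/\tau_\nu+\ell_\nu\sqrt{NJ}+N\ell_\nu\Lambda+J^3\big).$$

The last bracket is at most $C(J^3+N\ell_\nu\Lambda)$. Using (11), (12) and $\|Q_\lambda*f-f\|_\infty\le C\lambda$, we obtain

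$$|z_m(\nu)|\le C(J^3+N\ell_\nu\Lambda)+\sum_{N<j\le m}\Big|\int\psi_\nu\,(Q_\lambda*B_j)\Big|.\tag{16}$$

For any grid index, (12) with $k=N$ gives directly

$$|z_m(\nu)|\le C\big(N\Lambda/J+N\lambda+\sqrt{NJ}+J^3\big)\le CJ^2N\lambda.\tag{17}$$

**Step 4: reconstruction.** Put $H=mg_m-Ng_N$. Then

$$\Delta_{N,m}=\kappa_\lambda*S_m+(L_\lambda*H-H).$$

By *i)*, $\|L_\lambda*H-H\|_\infty\le3M/\lambda$ and $\|H\|_\infty\le CN$.

Let $\Pi S_m$ be the function which is constant on each dyadic cell of length $1/(2N)$ and gives it the same mass as $S_m$. Its Haar expansion is

$$\Pi S_m=\sum_{y\in\ell_0\mathbb Z}\frac{z_m(y+\ell_0)-z_m(y)}{\ell_0}\mathbb 1_{[y,y+\ell_0)}+\sum_{I\text{ Haar}}\frac{z_m(I)}{|I|}\psi_I.\tag{18}$$

On each cell, Lemma 2 and the bound on $H$ give $|S_m|(\text{cell})\le CJ$. The measure $S_m-\Pi S_m$ has mass zero on each cell. Summing the oscillations of $\kappa_\lambda(x-\cdot)$ over the cells gives

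$$\|\kappa_\lambda*(S_m-\Pi S_m)\|_\infty\le CJ\|\kappa_\lambda'\|_1\le CJ/\lambda .$$

It remains to bound $\kappa_\lambda*\Pi S_m$. Consider a sum $\sum_Ia_I\psi_I/\ell$ over dyadic intervals of one length $\ell$, with $|a_I|\le\bar a$. It is bounded by $\bar a/\ell$ and has a primitive bounded by $\bar a/2$. Hence

$$\Big\|\kappa_\lambda*\sum_Ia_I\psi_I/\ell\Big\|_\infty\le\frac{C\bar a}{\max(\ell,\lambda)}.\tag{19}$$

By (19), the first term of (16) contributes at most $C(J^3/\lambda+N\Lambda)\le CJ^3N\lambda$ for each of at most $J$ lengths. The second term of (16) contributes at most $C\sum_j\|B_j\|_*$ in total, because $\|Q_\lambda*B_j\|_*\le\|Q\|_1\|B_j\|_*$. By (17), the first sum in (18) is bounded by $CJ^4N\lambda$. This proves the global bound.

Finally, let $f(x)\ge2/J$. For large $N$, $f\ge1/J$ on $[x-3\ell_0,x+3\ell_0]$. The terms of (18) whose supports meet $[x-\ell_0,x+\ell_0]$ therefore involve only interior indices. By (15) and (19), they contribute at most $CJ^4/\lambda$ to $\kappa_\lambda*\Pi S_m(x)$.

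All coordinates satisfy $|z_m(\nu)|\le CN$, by (17) and the bound on $H$. The remaining terms of (18) thus sum to a function bounded by $CN^2$ which vanishes on $[x-\ell_0,x+\ell_0]$. Their contribution is at most $CN^2e^{-\ell_0/\lambda}\le CN^2e^{-cJ^4}\le C$. This proves the local bound. ∎

### A.2 Proof of Theorem 1

Fix $\varepsilon>0$. By (A3) and the Borel–Cantelli lemma, there is almost surely a finite $N_1$ such that, for all $N\ge N_1$, the bounds of Proposition 1 hold and $2/J\le\varepsilon$. For $n>N_1$,

$$n(f_n-g_n)=N_1(f_{N_1}-g_{N_1})+\sum_{N_1\le N<n}\Delta_{N,\min(2N,n)}.$$

The first term is a fixed bounded function. The sum has $O(\log n)$ terms, and $1/\lambda_N\le1/\lambda_n$ if $N_1$ is large. This gives (5). Since $N\lambda_N\le\sqrt{Nn}\,\lambda_n$ and $\sum_{N<n}\sqrt N\le C\sqrt n$, we also obtain (6). ∎

### A.3 Proof of Theorem 2

Assumption (A1) holds, and the right side of (5) is $o(n^{-1/2})$. It suffices to check (A3), enlarging $M$ if necessary, and to prove the limit laws for $g_n(x)$.

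**Parts 1 and 2.** Take $B_j=L_{b_j}*f-f$ and $V_j=L_{b_j}(\cdot-X_j)-L_{b_j}*f$.

In Part 1, apply Taylor's formula to the distribution function, to $f$, and to $f'$ if $s>1$. Since the moments of $L$ vanish,

$$\Big|\int_IB_j\Big|\le Cb_j^{s+1},\qquad\|B_j\|_\infty\le Cb_j^s,\qquad\operatorname{Lip}(B_j)\le Cb_j^{s-1}.$$

For $s=1$, the last bound follows directly from (A2). As $a(s+1)>1/2$, condition *iii)* holds for large $N$. Summing over $\ell=1,\frac12,\frac14,\dots$ also gives

$$\|B_j\|_*\le C\sum_\ell\min\big(b_j^{s+1}/\ell,\ \ell b_j^{s-1}\big)\le Cb_j^s\le C(jb_j)^{-1/2}.\tag{20}$$

In Part 2, $\widehat B_j(t)$ vanishes for $|t|\le r^{-1}\log(j+1)$. By Fourier inversion, $|\int_IB_j|$, $\|B_j\|_\infty$ and $\operatorname{Lip}(B_j)$ are at most $C\log(j+1)/j$. The same bound follows for $\|B_j\|_*$, and *iii)* holds for large $N$.

The measures $\xi_j=L_{b_j}(\cdot-X_j)\,dx$ satisfy

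$$|\xi_j|(I)\le C\min(1,|I|/b_j),\qquad \mathbb E|\xi_j|(I)\le C(P(I)+b_j|I|).$$

Lemma 2 thus applies with $v(I)=C\min\{1,P(I)+|I|^2\}$ and with $\widetilde P$ proportional to $\sum_{j\le2N}|L_{b_j}|*f$. This gives *ii)* with probability at least $1-N^{-4}$.

On the same event, let $N\le k\le2N$, $W=\sum_{j\le k}V_j$ and $b=b_{2N}/2$. The support of $\widehat W$ shows that $W=L_b*W$. Integration by parts gives

$$W(x)=-\frac1b\int L'(u)\Big(\int_{x-bu}^xW\Big)du .$$

The inner integral is at most $C(\sqrt{NJb|u|}+J)$ in absolute value, because $v(I)\le C|I|$. Hence

$$\|g_k-\mathbb Eg_k\|_\infty\le C\sqrt{J/(Nb_N)}.\tag{21}$$

Since $\mathbb Eg_k-f=k^{-1}\sum_{j\le k}B_j$, the first half of *i)* follows. For large $N$ we have $2\lambda_N\le b_{2N}$, so $L_\lambda*g_k=g_k$, which gives the second half. Thus $\mathbb P(\Omega_N)\ge1-N^{-4}$ for large $N$, and (A3) holds.

Set $a=0$ in Part 2. We have

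$$\operatorname{Var}g_n(x)=\frac1{n^2}\sum_{k\le n}\frac{f(x)\int L^2+o(1)}{b_k}\sim\frac{f(x)\int L^2}{(1+a)nb_n}.$$

The independent summands of $g_n(x)$ are bounded by $C/(nb_n)=o((nb_n)^{-1/2})$, so Lindeberg's theorem applies.

Put $m_n(x)=\sqrt{b_n/n}\sum_{k\le n}B_k(x)$. In Part 2 it tends to zero. In Part 1 it is bounded, and it tends to zero whenever $B_k(x)=o((kb_k)^{-1/2})$. This is the case if $a>1/(2s+1)$. If $s$ is an integer and $f^{(s)}(x)$ exists, the Taylor remainder of order $s$ of $f(x+y)$ is $o(|y|^s)$ as $y\to0$, and $O(|y|^s)$ globally. Dominated convergence then gives $B_k(x)=o(b_k^s)$, which again suffices.

**Part 3.** Take $B_j=0$. By (8) and the law of the iterated logarithm, $n|\theta_n-\theta_0|^2=O(\log n)$ a.s. Taylor's formula gives

$$n(g_n-f)=\dot p^{\top}\sum_{k\le n}\zeta(X_k)+O(\log n)\quad\text{a.s.},\tag{22}$$

in both the $L^1$ norm and the supremum norm. This yields the limit law of $g_n(x)$ and the first half of *i)*. The second half holds for large $N$ because $\|L_\lambda*g_k-g_k\|_\infty\le C\lambda^2$ and $N\lambda^3\to0$.

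For *ii)*, truncate $\zeta(X_j)$, $N<j\le2N$, at $C_1J^2$. If $C_1$ is large, each variable is changed with probability $O(N^{-3})$, and the truncated mean is $O(1/N)$. Freedman's inequality and the Borel–Cantelli lemma show that almost surely, for large $N$ and all $N\le k<m\le2N$,

$$\Big|\sum_{k<j\le m}\zeta(X_j)\Big|\le C\big(\sqrt{(m-k)J}+J^3\big).$$

Now $|\int_I\dot p|\le C\min(1,|I|)$, and the remainder in (22) is eventually at most $J^3$. Since $\sum_{k<j\le m}V_j=m(g_m-f)-k(g_k-f)$, condition *ii)* follows. ∎

### A.4 Proof of Proposition 2

The almost sure bounds follow from (6), (20), (21), (22) and the bounds on $B_j$ in Section A.3.

For the MWISE, write $|||H|||^2=\mathbb E\int H^2f$. By Proposition 1 and (20), with probability at least $1-2N^{-4}$,

$$|\Delta_{N,m}(x)|\le CJ^{10}\sqrt N+C\sqrt{N/b_N}\;\mathbb 1_{\{f(x)<2/J\}}\qquad\text{for all }x .$$

Always $|\Delta_{N,m}|\le CN^{3/2}$. Since $P(f<2/J)\to0$, we get $\max_m|||\Delta_{N,m}|||=o(\sqrt{N/b_N})$. Summing over the blocks gives $|||f_n-g_n|||=o((nb_n)^{-1/2})$.

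The squared bias and the variance of $g_n(x)$ are at most $C/(nb_n)$, uniformly in $x$. The variance asymptotics above and Fatou's lemma give a matching lower bound for $MWISE[g_n]$. The triangle inequality completes the proof. ∎

### A.5 Proof of Theorem 3

After a translation, $f$ is supported in $[0,D]$. Let $Y$ have density $\kappa$, and put $\phi(x)=(D+x)\mathbb 1_{[-D,D]}(x)$. For $y\in[0,D]$ and every $u$,

$$\phi(y+u)-\phi(y)\le\max\{-D,\min(u,D)\}.$$

Consequently, for every $h>0$,

$$\mathbb E\phi(y+hY)-\phi(y)\le-h\int_0^{D/h}\big(1-\exp(-e^{-u})-\exp(-e^u)\big)du .$$

The integrand is continuous and positive, because $e^{-v}+e^{-1/v}<\frac1{1+v}+\frac v{1+v}=1$ for $v>0$. The right side is therefore at most $-c\min(h,D)$. Apply this with $(y,h)=(X_k,h_k)$, sum, and take expectations:

$$\sum_{k\le2n}\mathbb E\min(h_k,D)\le-Cn\,\mathbb E\int\phi\,(f_{2n}-f)\le CnG_n.\tag{23}$$

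Let $\chi=(f-\varepsilon)_+$. This function is bounded, integrable and Lipschitz, it vanishes outside $\{f\ge\varepsilon\}$, and $\operatorname{Var}\chi(X_1)>0$. Also $|\mathbb E\chi(y+hY)-\chi(y)|\le C\min(h,D)$.

Fix $1\le m\le n$. By (23), one of $\lfloor n/m\rfloor$ disjoint windows $(k,k+m]\subset(n,2n]$ satisfies $\sum_{k<j\le k+m}\mathbb E\min(h_j,D)\le CmG_n$. For that window, (1) gives

$$\sum_{k<j\le k+m}\big(\chi(X_j)-\mathbb E\chi(X_j)\big)=\int\chi\,\big[(k+m)(f_{k+m}-f)-k(f_k-f)\big]+O\Big(\sum_{k<j\le k+m}\min(h_j,D)\Big).$$

The left side has second moment $m\operatorname{Var}\chi(X_1)$ and fourth moment at most $Cm^2$. By Hölder's inequality, its first absolute moment is at least $c\sqrt m$. Hence, for some $C_1\ge1$,

$$\sqrt m\le C_1(nT_n+mG_n),\qquad1\le m\le n .$$

Take $m=\lceil(2C_1nT_n)^2\rceil$. If $m\le n$, then $G_n\ge1/(2C_1\sqrt m)\ge c/(nT_n)$. Otherwise $T_n\ge c/\sqrt n$, and $G_n\ge T_n-1/n\ge T_n/2$ for large $n$. In both cases $G_nT_n\ge c/n$.

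For the converse, take $V_j=B_j=0$. Since $\|L_\lambda*f-f\|_\infty=O(\lambda^s)$ for every $s$, $\Omega_N$ is the sure event for large $N$. Always $|\Delta_{N,m}|\le CN^{3/2}$, so the bounds of Proposition 1 also hold in expectation. Summing them as in Section A.2 gives the claim. ∎

### A.6 Proof of Corollary 1

As $K$ is a Schwartz function, the family satisfies (A2) and the smoothness conditions in Part 3 of Theorem 2. We check (8) by the standard argument for one-step estimators (see [11]).

The law of the iterated logarithm gives $\widetilde\theta_n-\theta_0=O(\sqrt{\log\log n/n})$ a.s. Near $\theta_0$, the score and its first two derivatives in $\theta$ have square-integrable envelopes. Taylor's formula, the law of the iterated logarithm and the strong law then give

$$\frac1n\sum_{k\le n}l_{\widetilde\theta_n}(X_k)=\frac1n\sum_{k\le n}l_{\theta_0}(X_k)-\mathcal I(\theta_0)(\widetilde\theta_n-\theta_0)+O\Big(\frac{\log\log n}n\Big)\quad\text{a.s.}$$

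Since $\mathcal I$ is smooth and invertible, (8) holds with $\zeta=\mathcal I(\theta_0)^{-1}l_{\theta_0}$.

Let $z$ be the standardized observation. Then $E=e^{-z}$ is standard exponential, and the score components are multiples of $1-E$ and $-1+z-zE$. Thus $|\zeta|^{1/2}\le C(1+E+|\log E|)$, which has an exponential moment. Part 1 now follows from Theorem 2.

For Part 2, only the second half of *i)* in the verification of (A3) depends on $\lambda_n$. Uniformly near $\theta_0$ we have $|\widehat p_\theta(t)|\le Ce^{-c|t|}$. Hence $\|L_\lambda*p_\theta-p_\theta\|_\infty\le Ce^{-c/(2\lambda)}\le1/N$ for large $N$. Apply (5), noting that $f$ is bounded away from zero on compact sets. ∎

## References

[1] Abramson, I. S. (1982). On bandwidth variation in kernel estimates – a square root law. *Ann. Statist. 10*, 1217–1223.

[2] Devroye, L. (1992). A note on the usefulness of superkernels in density estimation. *Ann. Statist. 20*, 2037–2056.

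[3] Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields 174*, 103–131.

[4] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab. 3*, 100–118.

[5] Giné, E. and H. Sang (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. *IMS Collections 9*, 128–149.

[6] Hall, P. and M. C. Minnotte (2002). High order data sharpening for density estimation. *J. R. Stat. Soc. Ser. B 64*, 141–157.

[7] Jones, M. C., I. J. McKay, and T.-C. Hu (1994). Variable location and scale kernel density estimation. *Ann. Inst. Statist. Math. 46*, 521–535.

[8] McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canad. J. Statist. 21*, 367–375.

[9] Mokkadem, A., M. Pelletier, and Y. Slaoui (2009). The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference 139*, 2459–2478.

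[10] Nakarmi, J. and H. Sang (2018). Central limit theorem for the variable bandwidth kernel density estimators. *J. Korean Statist. Soc. 47*, 201–215.

[11] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[12] Shanbhag, D. N. and M. Sreehari (1977). On certain self-decomposable distributions. *Z. Wahrsch. Verw. Gebiete 38*, 217–222.

[13] Slaoui, Y. (2019). Optimal bandwidth selection for recursive Gumbel kernel density estimators. *Depend. Model. 7*, 375–393.

[14] Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics 21*, 169–184.

[15] Wolverton, C. T. and T. J. Wagner (1969). Asymptotically optimal discriminant functions for pattern classification. *IEEE Trans. Inform. Theory 15*, 258–265.
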